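# Regional Gradient Observability and Rotational Symmetry: Fields Hidden from a Localized Sensor in Every Subregion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector field that produces no output in a time-fractional diffusion system may produce one after it is restricted to a subregion. We ask whether such a subregion can be found for every nonzero field. We consider the Dirichlet Laplacian on a bounded Lipschitz domain, with any Caputo order $0<\alpha\le1$. For one pointwise sensor in $\mathbb R^3$, the answer is positive if, and only if, the domain is not a solid of revolution about an axis through the sensor. In that case the signal received from a point source gives local coordinates around almost every position of the source. We also settle the question in $\mathbb R^3$ for all nonnegative sensors whose diameter is smaller than their distance to the boundary. One further exceptional family appears, on balls. The link with symmetry depends on the dimension: for every $n\ge16$, there is a convex domain with a finite isometry group in which a pointwise sensor misses a nonzero field in every subregion.

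## 1. Introduction

Observability theory asks what the output of a system reveals about its initial state. Since full recovery often fails for distributed systems, Amouroux, El Jai and Zerrik [3] proposed to look only at a subregion of the domain. Zerrik and Bourray [16] developed this idea for the initial gradient. Time-fractional versions are due to Ge, Chen and Kou [5] for the Riemann–Liouville derivative, and to Zguaid, El Alaoui and Torres [17] for the Caputo derivative.

Section 3 of [17] motivates the regional point of view with an example. A certain field on the square gives no output, but it does give one once it is cut off outside a strip. This suggests a question that we have not found in the literature:

*Given the sensor, does every nonzero field become observable in some subregion?*

We call a field *hidden* if no subregion reveals it. Symmetry is an evident source of hidden fields: if the domain and the sensor have a common axis of revolution, then all azimuthal fields are hidden. The problem is whether there are other sources.

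The question has a geometric form. Let heat spread from the sensor. Nonzero hidden fields exist exactly when, near almost every point, there is a fixed foliation of positive dimension on whose leaves the temperature is constant at each time. For foliations by hypersurfaces this is the Matzoh ball soup problem. It was solved by Alessandrini [1, 2] and extended by Sakaguchi [13] and by Magnanini and Marini [9]; see [10] for a single invariant surface and [14] for a Riemannian counterpart. In the hypersurface case, the temperature is a function of one space variable. In $\mathbb R^3$ our question concerns foliations by *curves*, where this reduction is not available. We know of no earlier rigidity theorem for that case, even for the heat equation.

Our main result, Theorem 14, treats the Dirichlet Laplacian on any bounded Lipschitz domain of $\mathbb R^3$. The sensor is assumed to be nonnegative, with diameter smaller than its distance to the boundary. We show that nonzero hidden fields exist in exactly two situations. Either the domain and the sensor have a common axis of revolution, or the domain is a ball and the sensor involves at most one nonconstant spherical harmonic. The proof classifies the local solutions of an overdetermined system, and then removes two nonsymmetric families by means of the boundary condition.

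As a consequence, the Dirichlet heat kernel with a single pole gives local coordinates almost everywhere in such a domain, unless the pole lies on an axis of revolution. The heat triangulation of Jones, Maggioni and Schul [6] is quantitative, but it uses $n$ poles chosen near the point to be parametrized.

Section 2 reduces the question to a rank condition. Section 3 shows that hidden fields can exist without continuous symmetry when $n\ge16$. Section 4 contains the local classification, and Section 5 the main theorem. Section 6 applies it to zonal and pointwise sensors, and Section 7 lists what remains open.

## 2. Problem Statement and Hidden Fields

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be open, bounded and connected, with Lipschitz boundary. For $0<\alpha\le1$ and $T>0$, consider

$$
{}^C\mathcal D^\alpha_{0^+}u=\Delta u\ \text{ in }\Omega\times]0,T[,\qquad u=0\ \text{ on }\partial\Omega,\qquad u(\cdot,0)=u_0 . \tag{1}
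$$

A *sensor* is a pair $(D,f)$, where $f$ is a finite real measure on $\Omega$ with support $D\ne\Omega$. Its output is $z(t)=\int u(\cdot,t)\,df$. This covers pointwise sensors $f=\delta_b$, as well as zonal and filament sensors.

Let $\lambda_1<\lambda_2<\cdots$ be the distinct Dirichlet eigenvalues of $-\Delta$, with real orthonormal eigenfunctions $\varphi_{j,k}$. Set

$$
f_j=\sum_k\Big(\int\varphi_{j,k}\,df\Big)\varphi_{j,k},\qquad p(\cdot,s)=e^{s\Delta}f=\sum_je^{-\lambda_js}f_j .
$$

The $f_j$ are analytic in $\Omega$. Their $C^1$ norms on compact sets grow at most polynomially in $\lambda_j$. By the Gaussian bound and interior parabolic estimates, $p$ and its space derivatives are $O(e^{-\lambda_1s})$ for all $s>0$, locally uniformly in $\Omega\setminus D$.

For $\alpha<1$ we use the following properties of the Wright function $\Phi_\alpha$ [11, Appendix F]. It is entire, it is bounded in a sector around the positive axis, and it is a probability density on $]0,\infty[$. Moreover, with $E_\alpha$ the Mittag-Leffler function,

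$$
E_\alpha(-\lambda t^\alpha)=\int_0^\infty t^{-\alpha}\Phi_\alpha(st^{-\alpha})e^{-\lambda s}ds,\qquad
\int_0^\infty e^{-\kappa t}t^{-\alpha}\Phi_\alpha(st^{-\alpha})\,dt=\kappa^{\alpha-1}e^{-s\kappa^\alpha}.
$$

The output produced by $u_0=\delta_x$, $x\notin D$, is therefore

$$
v(x,t)=\int_0^\infty t^{-\alpha}\Phi_\alpha(st^{-\alpha})\,p(x,s)\,ds .
$$

For $\alpha=1$ it is $v=p$.

A *subregion* is an open set $\omega$ with compact closure in $\Omega\setminus D$. We stay away from $D$ so that pointwise readings of rough data are defined. As in [17], a field $h\in L^2(\Omega\setminus D)^n$ and a subregion $\omega$ determine the initial state $u_0=\nabla^*(1_\omega h)=-\operatorname{div}(1_\omega h)$. Its output is

$$
z_{\omega,h}(t)=\int_\omega h\cdot\nabla v(\cdot,t)\,dx .
$$

**Definition 1.** The field $h$ is *$G$-observable in $\omega$* if $z_{\omega,h}\not\equiv0$ on $]0,T[$. It is *hidden* if it is $G$-observable in no subregion.

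**Lemma 2.** *Let $\mathbf m$ be a finite $\mathbb R^n$-valued measure with compact support in $\Omega\setminus D$. Then $z(t)=\int\nabla v(\cdot,t)\cdot d\mathbf m$ vanishes on $]0,T[$ if, and only if, $c_j=\int\nabla f_j\cdot d\mathbf m$ vanishes for all $j$.*

*Proof.* The function $g(s)=\int\nabla p(\cdot,s)\cdot d\mathbf m=\sum c_je^{-\lambda_js}$ is bounded, integrable and analytic on $]0,\infty[$. Hence $z$ is bounded and analytic on $]0,\infty[$, and the Laplace transforms satisfy $\hat z(\kappa)=\kappa^{\alpha-1}\hat g(\kappa^\alpha)$. Thus $z=0$ on $]0,T[$ exactly when $g\equiv0$. Uniqueness of Dirichlet series concludes the proof. ∎

Put

$$
W(x)=\operatorname{span}\{\nabla f_j(x):j\ge1\},\qquad m=\max_{x\in\Omega}\dim W(x).
$$

We call $m$ the *rank* of the sensor, and we call $x$ *regular* if $\dim W(x)=m$. By analyticity, the regular points form an open set of full measure.

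**Proposition 3.** *A field $h$ is hidden if, and only if, $h(x)\perp W(x)$ almost everywhere. Moreover, the following are equivalent:*

1. *every nonzero field is $G$-observable in some subregion;*
2. *$m=n$;*
3. *for almost every $x\in\Omega\setminus D$, there are $t_1,\dots,t_n\in]0,T[$ such that the functions $v(\cdot,t_i)$ are local coordinates at $x$.*

*Proof.* Apply Lemma 2 to $\mathbf m=1_\omega h\,dx$ and let $\omega$ run over small balls. Lebesgue's differentiation theorem gives the first assertion, and hence $2\Rightarrow1$. If $m<n$, then projecting a suitable constant vector onto $W(x)^\perp$ gives a nonzero hidden field. This proves $1\Rightarrow2$.

Lemma 2 with $\mathbf m=\xi\delta_x$, $\xi\in\mathbb R^n$, shows that the vectors $\nabla v(x,t)$, $0<t<T$, span $W(x)$. This proves $2\Leftrightarrow3$. ∎

**Remark 4.** The answer to our question is thus independent of $\alpha$ and $T$. In the example of [17, Section 3], the nonzero $f_j$ are multiples of $\sin(i\pi x_1)\sin(2\pi x_2)$, one for each odd $i$. Hence $m=2$, and every nonzero field is revealed by some subregion.

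As in [17], we allow all square integrable fields; the field in that example is not curl-free. This matters. If $w\in H^1_0(\Omega)$ and $\nabla w$ is hidden from a pointwise sensor, then $\lambda_1\int|w|f_1=\int\nabla|w|\cdot\nabla f_1=0$. Since $f_1>0$, this forces $w=0$.

**Definition 5.** A sensor is *localized* if $f$ is a probability measure and $\operatorname{diam}D<\operatorname{dist}(D,\partial\Omega)$. Its *centre* is $b=\int y\,df(y)$.

Every pointwise sensor is localized. For a localized sensor we place the origin at $b$ and write $r=|x|$. Then

$$
\int|x-y|^2df(y)=r^2+\text{const}. \tag{2}
$$

The left side is larger at each point of $\partial\Omega$ than at each point of $D$. So the closed ball $\{r\le R\}$, where $R=\max_Dr$, lies in $\Omega$. The set $\Omega'=\Omega\cap\{r>R\}$ is therefore connected, and it contains a shell $\{R<r<R'\}$.

On $\Omega'$ we define

$$
G_k=\frac{(-1)^{k+1}}{k!}\int_0^\infty s^kp(\cdot,s)\,ds,\qquad k=0,1,2 .
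$$

These functions are analytic and extend continuously to $\partial\Omega$. Throughout the paper, terms with index $-1$ are zero. We have

$$
\Delta G_k=G_{k-1}\ \text{ and }\ G_0<0\ \text{ in }\Omega',\qquad G_k=0\ \text{ on }\partial\Omega. \tag{3}
$$

Call a function $w$ *basic* if $\nabla w(x)\in W(x)$ at the regular points of its domain. This means that

$$
dw\wedge df_{j_1}\wedge\dots\wedge df_{j_m}=0\qquad\text{for all }j_1,\dots,j_m. \tag{4}
$$

An analytic function on a connected open set is therefore basic as soon as it is basic on a nonempty open subset.

**Lemma 6.** *For a localized sensor, the functions $G_k$ and $r^2$ are basic.*

*Proof.* The claim for $G_k$ follows from $\nabla p(x,s)\in W(x)$.

Choose a smooth radial function $\eta$ with compact support in $\{|x|<\operatorname{dist}(D,\partial\Omega)\}$, equal to $|x|^2$ on a neighbourhood of $\{|x|\le\operatorname{diam}D\}$. Then $\eta*f\in C_c^\infty(\Omega)$. Let $\hat\eta$ be the radial profile of the Fourier transform of $\eta$. The mean value formula for the Helmholtz equation gives

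$$
\int\eta(x-y)\varphi_{j,k}(x)\,dx=\hat\eta(\sqrt{\lambda_j})\,\varphi_{j,k}(y),\qquad y\in D .
$$

Hence $\eta*f=\sum\hat\eta(\sqrt{\lambda_j})f_j$. The series converges in $C^1_{\rm loc}(\Omega)$, so $\eta*f$ is basic. By (2), it equals $r^2+\text{const}$ near $D$. ∎

**Lemma 7.** *Let the sensor be localized and let $S$ be a skew-symmetric matrix. If $Sx\cdot\nabla G_0=0$ in $\Omega'$, then the rotations $e^{tS}$ preserve $\Omega$. If $Sx\perp W(x)$ on a nonempty open set, then they preserve both $\Omega$ and $f$.*

*Proof.* Along an orbit starting in $\Omega'$, the radius is constant and $G_0$ is a negative constant. By (3), the orbit cannot reach $\partial\Omega$.

Under the second hypothesis, analyticity gives $Sx\cdot\nabla f_j=0$ in $\Omega$ for all $j$. So the first part applies, and every $p(\cdot,s)$ is invariant. Letting $s\to0$ shows that $f$ is invariant. ∎

If $m=1$, then $W(x)=\mathbb Rx$ almost everywhere by Lemma 6, and Lemma 7 applies to every $S$. This gives the following version of Alessandrini's theorem [2], which settles our question for localized sensors in the plane.

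**Corollary 8.** *A localized sensor has rank one if, and only if, $\Omega$ is a ball and $f$ is radial about the centre of $\Omega$.*

Flat faces also give a quick answer.

**Proposition 9.** *In a convex polytope of $\mathbb R^n$, every localized sensor has rank $n$.*

*Proof.* Near an interior point of a face, the $f_j$ extend analytically by odd reflection. Identity (4) for $w=|x-b|^2$ persists across the face. Reflecting it shows that $|x-b^*|^2$ is basic, where $b^*$ is the mirror image of $b$. Hence $b-b^*\in W(x)$ at every regular point. This vector is a nonzero normal to the face, and these normals span $\mathbb R^n$. ∎

## 3. A Counterexample

One might expect hidden fields always to come from a continuous group of isometries. This fails in high dimensions, even for pointwise sensors.

We use the octonionic Hopf map, in its description by Clifford systems [12, Section 1.2 and Proposition 2.4]. There are symmetric $16\times16$ matrices $\Gamma_0,\dots,\Gamma_8$ with $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I$, and the map

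$$
\Pi(x)=(\Gamma_0x\cdot x,\dots,\Gamma_8x\cdot x)
$$

satisfies $|\Pi(x)|=|x|^2$. The compatibility of such foliations with the Laplacian is known [8]. We include a direct argument for the form we need.

**Theorem 10.** *For every $n\ge16$, there are a bounded convex domain $\Omega\subset\mathbb R^n$ with finite isometry group and a pointwise sensor of rank at most $n-7$. For $n=16$, the boundary can be taken analytic and strictly convex.*

*Proof.* Let $n=16$. On the unit sphere, the function $t_i(\theta)=\Gamma_i\theta\cdot\theta$ satisfies $|\nabla t_i|^2=4(1-t_i^2)$ and $\Delta t_i=-32t_i$. By the Gegenbauer equation, $Z_i=C_{i+1}^{7/2}(t_i)$ is a spherical harmonic of degree $2i+2$. For small $\varepsilon>0$, the domain

$$
\Omega=\Big\{r\theta:\ 0\le r<1+\varepsilon\sum_{i=0}^8Z_i(\theta)\Big\}
$$

has an analytic, strictly convex boundary. Take $f=\delta_0$.

Since $\Omega=-\Omega$, its isometries form a closed subgroup of $O(16)$. A one-parameter subgroup $e^{tS}$ preserves $\sum Z_i$. It then preserves each $Z_i$, because their degrees differ, and by continuity it preserves each $t_i$. So $S$ commutes with all $\Gamma_i$. The Clifford algebra with generators $\Gamma_1,\dots,\Gamma_8$ is simple and has dimension $256$, so these matrices generate all real $16\times16$ matrices. Thus $S$ is scalar and skew, that is, $S=0$. The isometry group is therefore finite.

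Let $\mathcal B\subset L^2(\mathbb R^{16})$ be the closed subspace of functions of $\Pi(x)$. It contains the Gaussians $e^{-Mx\cdot x}$ with $M=aI+\sum a_i\Gamma_i$ positive definite. Viewed as functions of $\Pi(x)$, they span a dense subalgebra of $C_0(\mathbb R^9)$, by the Stone–Weierstrass theorem. Multiplying by $e^{-|x|^2}$ shows that their span is also dense in $\mathcal B$.

Up to a constant factor, the free heat semigroup replaces $M$ by $M(I+4sM)^{-1}$. This matrix has the same form, because $(\sum a_i\Gamma_i)^2$ is scalar. So the free semigroup preserves $\mathcal B$. Multiplication by $1_\Omega$ preserves it too. By Kato's product formula [7], the Dirichlet semigroup of the smooth domain $\Omega$ is the strong limit of $(1_\Omega e^{s\Delta_{\mathbb R^{16}}/N})^N$ as $N\to\infty$. Hence it preserves $\mathcal B\cap L^2(\Omega)$.

Approximating $\delta_0$ by radial functions gives $p(\cdot,s)\in\mathcal B$ for all $s>0$. The map $\Pi$ is a submersion away from $0$, since the vectors $\Gamma_ix$ are orthogonal and nonzero. We conclude that $W(x)\subset\operatorname{span}\{\Gamma_ix\}$ for $x\neq0$, so $m\le9$.

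For $n>16$, take the product of this domain with $]-1,1[^{\,n-16}$. The heat kernel factorizes, so $m\le n-7$. A one-parameter group of isometries fixes the origin and the normals of the finitely many flat faces. It therefore acts only on the first factor, and is trivial. ∎

## 4. Parallel Toroidal Fields

From now on, $n=3$. If a localized sensor has rank at most two, then Lemma 6 shows that the toroidal fields

$$
B_k=x\times\nabla G_k
$$

are parallel at each point. They also satisfy

$$
\Delta B_k=B_{k-1},\qquad\operatorname{div}B_k=0,\qquad x\cdot B_k=0 .
$$

We classify such fields locally, without boundary conditions. The first steps lead to an eikonal equation and a transport equation, as in Friedlander's study of simple progressive waves [4].

**Proposition 11.** *Let $U\subset\mathbb R^3\setminus\{0\}$ be open and connected, and let $\Delta G_k=G_{k-1}$ in $U$ for $k=0,1,2$. Suppose that $B_0\times B_1=B_0\times B_2=0$, and that $a\cdot B_0\not\equiv0$ for every constant vector $a\ne0$. Then, on some ball in $U$, either*

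**(S)** *$B_k=\psi_k(r)M(x/r)$, where the function $\psi_0$ and the field $M$ do not vanish;*

*or, with $\psi_0\not\equiv0$,*

$$
B_k=\psi_k(\sigma)\,\mu(r,\sigma)\;x\times\nabla\sigma,\qquad\psi_k''+q(\sigma)\psi_k=\psi_{k-1}, \tag{5}
$$

*where $q=-3/(4\sigma^2)$, $\mu=P^{-1/2}$, and one of the following holds:*

**(C)** *$\sigma$ is the distance to an axis that misses the origin, and $P=\sigma$;*

**(T)** *there are $c\ne0$ and cylindrical coordinates $(\rho,\vartheta,\zeta)$, in which the origin is the point $(\rho\cos\vartheta,\rho\sin\vartheta,\zeta)=(-c,0,0)$, such that*

$$
\sigma=\sqrt{(\rho-c)^2+\zeta^2},\qquad P=\sigma\,|r^2-\sigma^2|=2|c|\,\sigma\rho\,(1+\cos\vartheta).
$$

In case (T), $\sigma$ is the least or the greatest distance to a circle through the origin.

*Proof.* All functions below are analytic, and we pass to smaller open sets whenever needed. Write $B_0=\beta e$ with $\beta>0$ and $|e|=1$. Write also $B_k=\tau_kB_0$, so that $\tau_0=1$. The equation $\operatorname{div}B_k=0$ and the components of $\Delta B_k=B_{k-1}$ across and along $e$ give

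$$
e\cdot\nabla\tau_k=0,\qquad de(\nabla\tau_k)=0,\qquad\mathcal L\tau_k=\tau_{k-1}, \tag{6}
$$

where $\mathcal L=\Delta+2\nabla\log\beta\cdot\nabla$.

*Step 1: the map $e$ has rank two somewhere.* By hypothesis, $e$ is not constant. If its rank were at most one, then locally $e=\gamma(\phi(x))$, where $\nabla\phi\ne0$ and $\gamma$ is a unit speed curve on the sphere. The scalar product of $\Delta(\beta e)=0$ with $\gamma\times\gamma'$ gives

$$
\beta\,|\nabla\phi|^2\,\gamma''\cdot(\gamma\times\gamma')=0 .
$$

So $\gamma$ would lie on a great circle, and $a\cdot B_0\equiv0$ for some $a\neq0$. This is excluded. We work from now on where $de$ has rank two.

*Step 2: the eikonal and transport equations.* Since $\mathcal L\tau_1=1$, we may assume $\nabla\tau_1\ne0$. The kernel of $de$ is a line, so (6) gives $\tau_2=F(\tau_1)$ and

$$
F''(\tau_1)|\nabla\tau_1|^2+F'(\tau_1)=\tau_1 .
$$

This equation rules out $F''\equiv0$. Hence $|\nabla\tau_1|$ is a function of $\tau_1$. Reparametrizing $\tau_1$, we obtain a function $\sigma$ with $|\nabla\sigma|=1$, such that $\tau_k=\tau_k(\sigma)$ and $\tau_1'\ne0$. The integral curves of $\nu=\nabla\sigma$ are straight lines, which we call *rays*. We have $\ker de=\mathbb R\nu$.

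From $\tau_1''+\tau_1'\mathcal L\sigma=1$ we see that $\mathcal L\sigma$ is a function of $\sigma$. Write $\mathcal L\sigma=2\psi_0'/\psi_0$ with $\psi_0(\sigma)>0$, and put $\psi_k=\tau_k\psi_0$ and $q=-\psi_0''/\psi_0$. Then (6) gives $\psi_k''+q\psi_k=\psi_{k-1}$.

Suppose that $x\times\nu\equiv0$. Then $\sigma=\pm r+\text{const}$, the field $e$ depends only on $x/r$, and $\partial_r\log\beta$ depends only on $r$. This is case (S), after renaming the radial factors.

Otherwise, assume $x\times\nu\ne0$. Since $e$ is orthogonal to $x$ and to $\nu$, we have $B_k=\psi_k\mu\,x\times\nu$ for a nonvanishing function $\mu$. So $\nabla G_k-\psi_k\mu\nabla\sigma$ is parallel to $\nabla r$. It follows that

$$
G_k=g_k(r,\sigma),\qquad\partial_\sigma g_k=\psi_k\mu,\qquad\mu=\mu(r,\sigma).
$$

Now $\beta=\psi_0|\mu|\,|x\times\nu|$, and $x\times\nu$ is constant on rays. The identity $\mathcal L\sigma=2\psi_0'/\psi_0$ therefore becomes

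$$
\mu\,\Delta\sigma+2\,\nu\cdot\nabla\mu=0. \tag{7}
$$

Put $\Delta_r=\partial_r^2+2r^{-1}\partial_r$. For any $g(r,\sigma)$ with $g_\sigma=\psi(\sigma)\mu$, the chain rule and (7) give

$$
\Delta\big(g(r,\sigma)\big)=\Delta_rg+\psi'\mu-\psi\mu_\sigma , \tag{8}
$$

because the terms containing $\nabla r\cdot\nabla\sigma$ cancel. Apply this to the harmonic function $G_0$ and differentiate in $\sigma$. We obtain

$$
\Box\mu=q(\sigma)\mu,\qquad\Box=\Delta_r-\partial_\sigma^2. \tag{9}
$$

*Step 3: $P=\mu^{-2}$ is a polynomial of degree at most two in $\sigma$ and $w=r^2-\sigma^2$.* Add a constant to $\sigma$ so that the surface $\Sigma=\{\sigma=0\}$ is nonempty. Let $\kappa_1,\kappa_2$ be the eigenvalues of $d\nu$ on $\Sigma$. On the ray $x=y+\sigma\nu(y)$, $y\in\Sigma$, we have

$$
w=|y|^2+2(y\cdot\nu)\,\sigma,\qquad P=P|_{\sigma=0}\,(1+\kappa_1\sigma)(1+\kappa_2\sigma). \tag{10}
$$

The second formula follows from (7), since $\Delta\sigma=\sum\kappa_i/(1+\kappa_i\sigma)$.

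Let $y^T=y-(y\cdot\nu)\nu$, which is nonzero. The gradients of $|y|^2$ and $y\cdot\nu$ on $\Sigma$ are $2y^T$ and $d\nu(y^T)$. If $d\nu(y^T)=\kappa y^T$, then the derivative of $y\times\nu$ along $y^T$ is $(1-\kappa\,y\cdot\nu)\,y\times\nu$. This gives $de(y^T)=0$, contrary to $\ker de=\mathbb R\nu$. Hence $\kappa_1\ne\kappa_2$, and $|y|^2$ and $y\cdot\nu$ are local coordinates on $\Sigma$.

The rays thus map onto an open family of lines in the $(\sigma,w)$ plane, and $P$ has degree at most two on each of them. At every point of an open set, the third differential of $P$ vanishes in an open cone of directions. So it vanishes identically, as claimed. Since $\kappa_1\neq\kappa_2$, we also have:

$$
\text{on each of these lines, the polynomial }P\text{ has a simple real zero.} \tag{11}
$$

*Step 4: determination of $P$.* Put $\langle F,H\rangle=F_rH_r-F_\sigma H_\sigma$. Equation (9) reads

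$$
3\langle P,P\rangle-2P\,\Box P=4q(\sigma)P^2 . \tag{12}
$$

For fixed $\sigma$, this is a polynomial identity in $r^2$. We shall use

$$
\langle w,w\rangle=4w,\qquad\langle w,\sigma\rangle=2\sigma,\qquad\langle\sigma,\sigma\rangle=-1,\qquad\Box w=8 .
$$

In solving (12) we may multiply $P$ by a nonzero constant. We may also replace $\sigma$ by $\pm\sigma+\text{const}$, which changes $(\sigma,w)$ affinely. There are three cases.

*(a) $P$ has degree two in $w$.* We normalize it to $P=V^2-Q(\sigma)$, where $V=w+\delta$, $\delta$ is a constant and $\deg Q\le2$. The left side of (12) is

$$
-2(Q''+16\delta)V^2+24(2Q-\sigma Q')V+2Q(Q''-8\delta)-3Q'^2 .
$$

It has no term in $V^4$. So $q=0$, and all three coefficients vanish. The first two give $Q=-8\delta\sigma^2$. The third is then $-384\delta^2\sigma^2$, so $\delta=0$ and $P=w^2$. This contradicts (11).

*(b) $P$ does not depend on $w$.* By (10), the principal curvatures of $\Sigma$ are distinct constants. So $\Sigma$ is a piece of a circular cylinder. We may take $\sigma$ to be the distance to its axis, and then $P$ is a multiple of $\sigma$. Equation (9) gives $q=-3/(4\sigma^2)$. If the axis contained the origin, its direction $a$ would satisfy $a\cdot B_0\equiv0$. We are therefore in case (C).

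*(c) $P$ has degree one in $w$.* Write $P=L(\sigma)\,(r^2-K(\sigma))$, with $L\not\equiv0$ affine and $K$ rational. Setting $r^2=K$ in (12) gives $K'^2=4K$.

If $K\equiv0$, then $L$ is constant, because $P=L\,(w+\sigma^2)$ has total degree at most two. So $P$ is a multiple of $r^2$. This contradicts (11), since the rays miss the origin.

Hence $K=\sigma^2$ after a translation of $\sigma$, and $P=Lw$. Equation (12) becomes

$$
4L(\sigma L'-L)\,w-3L'^2w^2=4qL^2w^2 .
$$

It follows that $L$ is a multiple of $\sigma$, that $q=-3/(4\sigma^2)$, and that $P$ is a multiple of $\sigma(r^2-\sigma^2)$. We may assume $\sigma>0$.

*Step 5: the geometry in case (c).* With this normalization of $\sigma$, put $y=x-\sigma\nu$. On each ray, $P$ is proportional to

$$
\sigma\,(|y|^2+2\sigma\,y\cdot\nu).
$$

By (10), $P$ is also proportional to the area element of the surfaces parallel to $\Sigma$. It vanishes at $\sigma=0$, and $\kappa_1\ne\kappa_2$, so the map $\Sigma\ni x\mapsto y$ has rank one. Its image is a curve $y(s)$, which we parametrize by arc length. Since $\nu\cdot dy=0$, the rays form an open family of normals to this curve.

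The area element of a tube around the curve is $\sigma(1-\sigma\,y''\cdot\nu)$. Comparing the two expressions, we find $y\ne0$ and $y''\cdot\nu=-2\,y\cdot\nu/|y|^2$ for an open set of unit normals $\nu$. Therefore

$$
y''=-\frac{2}{|y|^2}\big(y-(y\cdot y')y'\big).
$$

The circles and lines through the origin solve this equation, and they realize every initial point and unit tangent. By uniqueness, $y(s)$ is one of them. A line with direction $a$ would give $a\cdot B_0\equiv0$, so the curve is a circle. Its normals lie in its meridian planes, which gives the formula for $\sigma$ in (T). The formula for $P$ follows from $r^2=\rho^2+2c\rho\cos\vartheta+c^2+\zeta^2$.

In both (C) and (T), the constant factor in $\mu$ is absorbed into the $\psi_k$. ∎

**Remark 12.** Cases (C) and (T) do occur locally. Choose the $\psi_k$ as in (5) and integrate $\partial_\sigma g_k=\psi_k\mu$. By (8) and (9), the difference $\Delta g_k-g_{k-1}$ depends only on $r$, so it can be removed by adding a radial function to $g_k$. In case (T) with $c>0$, one such chain begins with

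$$
G_0=2\sqrt{c\rho}\,\cos(\vartheta/2),\qquad G_1=(3r^2G_0-G_0^3)/24 .
$$

The differential equations alone therefore do not force rotational symmetry.

## 5. Sensors with Hidden Fields in Dimension Three

We now use the boundary condition.

**Proposition 13.** *Consider a localized sensor in $\Omega\subset\mathbb R^3$, and suppose that $B_0\times B_1=B_0\times B_2=0$ in $\Omega'$. Then either $a\cdot B_0\equiv0$ for some $a\ne0$, or $\Omega$ is a ball centred at the origin.*

*Proof.* Suppose that the first alternative fails. Apply Proposition 11 in the shell $\{R<r<R'\}$.

*Case (S).* For $r$ near some $r_0$, the identities in (S) extend to whole spheres by analyticity. Hence

$$
G_k=A_k(r)+\psi_k(r)Y(\theta),\qquad\theta=x/r, \tag{13}
$$

where $Y\ne0$ has mean zero. Since $G_0$ is harmonic, $Y$ is a spherical harmonic of some degree $\ell\ge1$. Moreover,

$$
\Delta_rA_k=A_{k-1},\qquad\Delta_r\psi_k-\ell(\ell+1)r^{-2}\psi_k=\psi_{k-1}.
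$$

These equations extend $A_k$ and $\psi_k$ analytically to $r>0$. So (13) holds throughout $\Omega'$, and by continuity on $\partial\Omega$. The function $A_0\psi_1-A_1\psi_0$ therefore vanishes at $|x|$ for every $x\in\partial\Omega$.

This function is not identically zero. Indeed, $A_0\not\equiv0$ because $G_0<0$. If $\tau=A_1/A_0=\psi_1/\psi_0$, then

$$
\Delta_r\tau+2\tau'A_0'/A_0=1=\Delta_r\tau+2\tau'\psi_0'/\psi_0 .
$$

This forces $\tau'\not\equiv0$ and makes $A_0$ and $\psi_0$ proportional, which is impossible for $\ell\ge1$.

Thus $\partial\Omega$ lies in finitely many spheres centred at the origin. It follows that $\overline\Omega$ is invariant under all rotations, and so is its interior $\Omega$. Being connected and containing the origin, $\Omega$ is a ball.

*Cases (C) and (T).* We show that these cases are impossible, in three steps.

*Step 1: continuation across the boundary.* The differential equations in (5) extend the $\psi_k$ analytically to $\sigma>0$. Remove from $\Omega'$ the axis and, in case (T), the circle. The remaining set is connected, and $\sigma$ and $P$ are analytic on it. So the identities

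$$
P\,B_k\otimes B_l=\psi_k\psi_l\,(x\times\nabla\sigma)\otimes(x\times\nabla\sigma) \tag{14}
$$

hold throughout that set.

The removed curves, the zeros of $P$ and the zeros of $x\times\nabla\sigma$ lie in at most two planes. These are the plane through the axis and the origin, and the plane of the circle. The boundary of a bounded domain is not contained in two planes, so we can choose $x_*\in\partial\Omega$ outside them.

Take a small neighbourhood $N$ of $x_*$ such that $N\cap\Omega$ is connected and $\Gamma=N\cap\partial\Omega$ is a connected Lipschitz graph. We may assume that $(r,\sigma)$ is a submersion from $N$ into a rectangle on which $\mu$ is analytic and nonzero. By (14) and analyticity, (5) holds in $N\cap\Omega$, possibly after changing the sign of $\mu$. Equation (7) is equivalent to $P\Delta\sigma=\nabla\sigma\cdot\nabla P$, which also persists by continuation. So (8) holds in $N$.

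On a small ball in $N\cap\Omega$, we have $G_k=g_k(r,\sigma)$ with

$$
g_k(r,\sigma)=\int_{\sigma(x_*)}^\sigma\psi_k(t)\mu(r,t)\,dt+A_k(r),
$$

and by (8),

$$
\Delta_rg_k+\psi_k'\mu-\psi_k\mu_\sigma=g_{k-1}. \tag{15}
$$

For one fixed value of $\sigma$, (15) is a linear differential equation for $A_k$. Successively for $k=0,1$, it extends $A_k$ analytically to the whole interval of $r$. So $g_0$ and $g_1$ are analytic on the rectangle and satisfy (15) there. By continuation, $G_k=g_k(r,\sigma)$ on all of $N\cap\Omega$.

*Step 2: a common zero arc.* Both $g_0$ and $g_1$ vanish on the image of $\Gamma$ under $(r,\sigma)$. The fibres of this map are smooth curves, so every nonempty open piece of $\Gamma$ has an uncountable image.

If $\sigma$ equals a constant $s$ on $\Gamma$, then $g_0(\cdot,s)$ and $g_1(\cdot,s)$ vanish identically. Otherwise, some point of $\Gamma$ has $\psi_0(\sigma)\ne0$, that is, $\partial_\sigma g_0\neq0$. Near its image, the zero set of $g_0$ is an analytic graph, and $g_1$ has uncountably many zeros on it. In both cases there is an analytic arc $\sigma=s(r)$ on which $g_0=g_1=0$.

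*Step 3: the contradiction.* Differentiate $g_k(r,s(r))=0$ twice and substitute in (15). On the arc, for $k=0,1$, we get

$$
(1-s'^2)\,\mu\,\psi_k'=\Theta\,\psi_k,\qquad
\Theta=(1+s'^2)\mu_\sigma+2s'\mu_r+\Big(s''+\frac{2s'}r\Big)\mu . \tag{16}
$$

Suppose that $s$ is not constant. The Wronskian $\psi_0\psi_1'-\psi_1\psi_0'$ has derivative $\psi_0^2$, so its zeros are isolated. Hence (16) gives $s'^2=1$ and $\Theta=0$. These equations say that $s=\pm r+s_0$ and that $r\mu(r,s(r))$ is constant. So $P$ is a nonzero multiple of $r^2$ along the arc.

In case (C) this is false, since $P=\pm r+s_0$. In case (T) it gives a polynomial identity $s(r^2-s^2)=Cr^2$ with $C\ne0$. Setting $r=0$ yields $s_0=0$, and then the left side vanishes identically. This is again a contradiction.

Suppose now that $s$ is constant. Then (16) gives $\psi_0'(s)=\psi_0(s)\,\mu_\sigma/\mu$ for all $r$ in an interval. In case (T),

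$$
\frac{\mu_\sigma}{\mu}=-\frac1{2s}+\frac{s}{r^2-s^2}
$$

depends on $r$. So $\psi_0(s)=\psi_0'(s)=0$, which contradicts $\psi_0\not\equiv0$.

In case (C), the function $g_0=\int_s^\sigma\psi_0\mu\,dt$ depends only on $\sigma$. By analyticity, the derivative of $G_0$ in the direction of the axis vanishes throughout $\Omega'$. From any point of $\Omega'$, one of the two half-lines parallel to the axis avoids $\{r\le R\}$ and reaches $\partial\Omega$. This gives $G_0=0$, contrary to (3). ∎

We can now prove the main result.

**Theorem 14.** *Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, let $0<\alpha\le1$, and observe system (1) with a localized sensor $(D,f)$. A nonzero hidden field exists if, and only if, one of the following holds:*

1. *$\Omega$ and $f$ are invariant under all rotations about a common axis;*
2. *$\Omega$ is a ball, and the spherical harmonic expansion of $f$ about the centre of $\Omega$ has the form $\phi(r)+\psi(r)Y(\theta)$, with a single spherical harmonic $Y$.*

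*In all other cases, every nonzero field is $G$-observable in some subregion.*

*Proof.* In case 1, all $f_j$ are invariant under the rotations. In case 2, they are all functions of $r$ and $Y(\theta)$. In both cases $m\le2$, and Proposition 3 gives a nonzero hidden field.

Conversely, suppose that $m\le2$. By Lemma 6,

$$
B_0\times B_k=\det(x,\nabla G_0,\nabla G_k)\,x=0,
$$

so Proposition 13 applies.

Suppose first that $\Omega$ is not a ball centred at the origin. Then $(a\times x)\cdot\nabla G_0=a\cdot B_0\equiv0$ for some $a\ne0$. Also $B_0\not\equiv0$, since otherwise Lemma 7 would make $\Omega$ invariant under all rotations. At regular points where $B_0\ne0$, the space $W(x)$ is spanned by $x$ and $\nabla G_0$. It is therefore orthogonal to $a\times x$, and Lemma 7 gives case 1.

Suppose now that $\Omega$ is a ball centred at the origin. The Bessel functions $J_{\ell+1/2}$, $\ell=0,1,2,\dots$, have pairwise no common positive zero [15, §15.28]. Indeed, the recurrence relations would make such a zero algebraic, contrary to Lindemann's theorem. So each nonzero $f_j$ is the product of a radial function and one spherical harmonic $Y_j$. Since $r^2$ is basic, so are the functions $Y_j(x/r)$. As $m\le2$, it follows that

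$$
dY_i\wedge dY_j=0\quad\text{on the unit sphere, for all }i,j. \tag{17}
$$

If all nonconstant $Y_j$ are proportional, we are in case 2. Otherwise, choose two nonconstant, nonproportional ones, $Y$ and $\tilde Y$, with eigenvalues $\Lambda$ and $\tilde\Lambda$. We use the standard isoparametric argument (compare [13]). By (17), locally $\tilde Y=F(Y)$, and so

$$
F''(Y)|\nabla Y|^2=\Lambda YF'(Y)-\tilde\Lambda F(Y).
$$

The function $F$ is not affine, because $Y$ and $\tilde Y$ have mean zero and are not proportional. Hence both $|\nabla Y|$ and $\Delta Y$ are locally functions of $Y$. The level curves of $Y$ are then parallel and have constant geodesic curvature, so they are arcs of coaxial circles.

By analyticity, $Y$ is invariant under the rotations about their axis. By (17), so is every $Y_j$. Hence $f$ is invariant, and case 1 holds. ∎

## 6. Applications

In this section, $\Omega$ is a bounded Lipschitz domain of $\mathbb R^3$.

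### 6.1 Zonal Sensors

Case 2 of Theorem 14 is not contained in case 1. Let $\Omega$ be the unit ball, let $D=\{|x|\le1/4\}$, and let $f$ have density proportional to $1+x_1x_2x_3$ on $D$. This sensor is localized and has no axis of revolution. Nevertheless, the field $x\times\nabla(x_1x_2x_3)$ is hidden.

This exception disappears for sensors that measure a plain average.

**Corollary 15.** *A localized zonal sensor with $df=|D|^{-1}1_D\,dx$ has a nonzero hidden field if, and only if, $\Omega$ and $D$ have a common axis of revolution.*

*Proof.* The density takes only two values. If it equals $\phi(r)+\psi(r)Y(\theta)$ with $Y$ nonconstant, then $\psi=0$ almost everywhere. So case 2 of Theorem 14 reduces to case 1. ∎

### 6.2 Pointwise Sensors

**Corollary 16.** *Let $b_1,\dots,b_N\in\Omega$ be distinct, with $N\ge1$. A nonzero field hidden from all the sensors $\delta_{b_i}$ exists if, and only if, $\Omega$ has an axis of revolution that contains all the $b_i$.*

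*Proof.* If such an axis exists, then the azimuthal fields are hidden. For $N=1$, the converse follows from Theorem 14, since every point of a ball lies on an axis of revolution.

Let $N\ge2$, and let $W_i(x)$ be the space attached to $\delta_{b_i}$. A common nonzero hidden field gives $\dim\sum_iW_i(x)\le2$ on a set of positive measure, and hence everywhere by analyticity. By Lemma 6, this sum contains all the vectors $x-b_i$ for $x$ in a dense open set. So the $b_i$ lie on a line, and $W_1(x)$ is orthogonal to the azimuthal direction about it. Lemma 7 concludes the proof. ∎

Together with Proposition 3, this gives a result on locating a source.

**Corollary 17.** *Suppose that no axis of revolution of $\Omega$ passes through $b\in\Omega$. Then, for almost every $x\in\Omega$, there are three times in $]0,T[$ at which the readings at $b$ determine the position of a unit initial point source near $x$, smoothly and uniquely among nearby positions.*

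## 7. Conclusion

We asked whether every nonzero field becomes observable in some subregion. For the Dirichlet Laplacian and a localized sensor, we answered the question on all bounded Lipschitz domains in dimensions two and three, and on convex polytopes in every dimension. For a pointwise sensor in dimensions two and three, rotational symmetry is the only obstruction. From dimension sixteen on, there are others.

We do not know the least dimension in which a pointwise sensor can have a nonzero hidden field although no continuous group of isometries of the domain fixes the sensor. Our results place it between $4$ and $16$. The classification for large or sign-changing sensors in $\mathbb R^3$ also remains open. Finally, our results are qualitative: they do not estimate how weak the output becomes when the domain is close to a solid of revolution.

## References

[1] G. Alessandrini, Matzoh ball soup: a symmetry result for the heat equation, *J. Anal. Math.* 54 (1990), 229–236.

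[2] G. Alessandrini, Characterizing spheres by functional relations on solutions of elliptic and parabolic equations, *Appl. Anal.* 40 (1991), 251–261.

[3] M. Amouroux, A. El Jai and E. Zerrik, Regional observability of distributed systems, *Internat. J. Systems Sci.* 25 (1994), 301–313.

[4] F. G. Friedlander, Simple progressive solutions of the wave equation, *Proc. Cambridge Philos. Soc.* 43 (1947), 360–373.

[5] F. Ge, Y. Chen and C. Kou, On the regional gradient observability of time fractional diffusion processes, *Automatica* 74 (2016), 1–9.

[6] P. W. Jones, M. Maggioni and R. Schul, Manifold parametrizations by eigenfunctions of the Laplacian and heat kernels, *Proc. Natl. Acad. Sci. USA* 105 (2008), 1803–1808.

[7] T. Kato, Trotter's product formula for an arbitrary pair of self-adjoint contraction semigroups, in *Topics in Functional Analysis*, Academic Press, 1978, 185–195.

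[8] A. Lytchak and M. Radeschi, Algebraic nature of singular Riemannian foliations in spheres, *J. Reine Angew. Math.* 744 (2018), 265–273.

[9] R. Magnanini and M. Marini, The Matzoh ball soup problem: a complete characterization, *Nonlinear Anal.* 131 (2016), 170–181.

[10] R. Magnanini and S. Sakaguchi, Matzoh ball soup: heat conductors with a stationary isothermic surface, *Ann. of Math.* 156 (2002), 931–946.

[11] F. Mainardi, *Fractional Calculus and Waves in Linear Viscoelasticity*, Imperial College Press, 2010.

[12] M. Radeschi, Clifford algebras and new singular Riemannian foliations in spheres, *Geom. Funct. Anal.* 24 (2014), 1660–1682; arXiv:1401.2546.

[13] S. Sakaguchi, When are the spatial level surfaces of solutions of diffusion equations invariant with respect to the time variable?, *J. Anal. Math.* 78 (1999), 219–243.

[14] A. Savo, Geometric rigidity of constant heat flow, arXiv:1709.03447.

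[15] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.

[16] E. Zerrik and H. Bourray, Gradient observability for diffusion systems, *Int. J. Appl. Math. Comput. Sci.* 13 (2003), 139–150.

[17] K. Zguaid, F.-Z. El Alaoui and D. F. M. Torres, Regional gradient observability for fractional differential equations with Caputo time-fractional derivatives, *Int. J. Dyn. Control* (2023); arXiv:2301.00238.
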